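# Robust Generalization of Smoothed Deep ReLU Networks via Self-Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that is accurate at every input is robust to every covariate shift, but for ReLU networks such a predictor can require exponentially many samples. We give a smoothed analysis of this problem for networks of any fixed depth. Start from an arbitrary network and an arbitrary training distribution, and perturb the parameters and the inputs by Gaussian noise of constant relative size. Suppose the resulting network is sufficiently wide and has bounded spectral norms. Suppose also that a non-negligible fraction of training inputs activate a constant fraction of each layer, with all pre-activations bounded by $R$. We prove that $e^{O(R^2)}$ noisy samples then identify the network's function on all of $\mathbb R^d$, with error decaying as $\tilde O(n^{-1/2})$. For a network of size $D$ with $R=\Theta(\sqrt{\log D})$, the sample size is polynomial and polylogarithmic width suffices. The proof gives a self-correction algorithm, which turns any black-box predictor that is accurate on the training distribution into one that is accurate everywhere. The order $R^2$ of the exponent is optimal, and the theorem fails without the perturbation of the parameters.

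## 1 Introduction

Standard generalization bounds control the error of a model on its training distribution. They say little about inputs that this distribution almost never produces. Yet such inputs arise whenever the environment changes, an adversary intervenes, or the model is optimized over its inputs.

Xu, Bastani and Bastani [1] proposed studying robustness to large shifts through *function identification*: the learner should recover the true function everywhere, even if symmetries prevent it from recovering the parameters. They proved such a result for quadratic networks. They also proved one for sums of separated, unit-norm, bias-free ReLUs with inputs uniform on the sphere. Both classes have a single hidden layer. The question that motivates their work is when *deep* networks can generalize in this way.

In the worst case they cannot [2, 3]. Under standard Gaussian inputs, the neuron $\sigma(x_1-\sqrt d/2)$ fires with exponentially small probability, although it is large at some inputs of typical norm. Depth adds a second obstacle. Every neuron may fire frequently while a weight joining two of them has almost no effect on the training distribution (Proposition 11).

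We show that, in the smoothed model of Spielman and Teng [4], excluding the first obstacle essentially removes the second. Our contributions are as follows.

- **Self-correction (Theorem 1).** Suppose that the training distribution places mass near the common boundary of every $L+2$ neurons, where $L$ is the number of hidden layers. Then any predictor with small error on that distribution can be converted into one with small error everywhere. The conversion uses only black-box evaluations and unlabeled inputs. Inverse-polynomial perturbations suffice here.
- **Coverage (Theorem 2).** For perturbations of constant relative size, this joint condition follows from bounds on spectral norms, individual pre-activations, and the fraction of active neurons.
- **Robust generalization (Theorem 4).** Together, these results give function identification from polynomially many noisy samples at every fixed depth. We allow biases, weights of both signs, and an unknown non-Gaussian input distribution. We assume no separation or rank condition.

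Our bounds concern samples and the cost of the correction step. We do not claim that the initial fit to the training data can be computed efficiently.

**Related work.** Berner, Grohs and Voigtlaender [2] and Dong, Yang and Ma [3] prove exponential lower bounds for uniform recovery and optimization of ReLU networks. Dong and Ma [5] avoid such bounds by drawing the target from a smooth Gaussian random field. Recent polynomial-time algorithms for positive sums of ReLUs [6] treat one hidden layer and Gaussian inputs.

Exact identifiability of deep ReLU networks is studied in [7, 8, 9, 10]. These results assume exact knowledge of the function on a region, and [9] points to stable recovery of deep networks as an open direction. Query attacks on deep networks [8, 11, 12] use high-precision evaluations and rely on geometric or heuristic assumptions. Neurons that rarely switch are a known obstacle to such attacks [13]. Daniely and Granot [14] prove polynomial-time extraction from exact queries for up to two hidden layers, and Tang et al. [15] treat deep input-convex polynomial networks with active queries. To our knowledge, none of this work gives polynomial-sample uniform recovery of smoothed deep ReLU networks from noisy passive data.

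We use several earlier ideas. Gradient jumps reveal neuron boundaries, and later boundaries bend at earlier ones [8, 11]. We avoid recovering the signs of neurons by using Griewank's abs-normal form [16]; a similar device appears in [14]. The notion of self-correction is due to Blum, Luby and Rubinfeld [17]. Lemma 9 is a local, moderate-deviation version of the Gaussian behavior of random projections [18].

## 2 Problem Formulation

A network with $L$ hidden layers and widths $k_0=d,k_1,\dots,k_L,k_{L+1}=1$ is given by
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell),\qquad f_\theta(x)=z^{L+1},$$
where $\sigma(z)=\max(z,0)$. A *neuron* $i$ is a unit in a hidden layer. It has pre-activation $z_i(x)$, and it is *active* at $x$ if $z_i(x)>0$. The set of active neurons is the *pattern* of $x$. We put $t=L+2$ and assume $k_{\min}:=\min_{0\le\ell\le L}k_\ell\ge t$. Norms are Euclidean for vectors and spectral for matrices.

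Fix arbitrary parameters $\theta_0$, an arbitrary distribution $p_0$ of bounded support, and $\tau,s\in(0,1]$.

- The true parameters $\theta^*$ are obtained from $\theta_0$ by adding independent noise: $N(0,\tau^2/k_{\ell-1})$ to each entry of $W^\ell$, and $N(0,\tau^2)$ to each bias. Thus the weight noise is $\tau$ times a standard initialization. We write $f=f_{\theta^*}$.
- The training distribution $p$ is the law of $x_0+sg$, where $x_0\sim p_0$ and $g\sim N(0,I_d)$ are independent. We allow $p_0$ to be a single point.
- The data $Z$ are $n$ independent examples $(x,f(x)+\xi)$, with $x\sim p$ and $\mathbb E[\xi\mid x]=0$.

Let $D\ge10$ be an upper bound on $\sum_{\ell\le L}k_\ell$, $1/\tau$, $1/s$, $\|x_0\|$, $|\xi|$, and the absolute entries of $\theta_0$. The learner knows $L$ and $D$, but not $\theta_0$, $p_0$ or the hidden widths.

For a predictor $F$ and a distribution $q$, let $\mathcal L_q(F)=\mathbb E_q[(F(x)-f(x))^2]$. Our goal is to bound $|\hat f(x)-f(x)|$ simultaneously for all $x$, and hence to bound $\mathcal L_q(\hat f)$ simultaneously for all $q$.

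## 3 Function Identification of Deep ReLU Networks

### 3.1 Regularity and Coverage

Our main result uses the following assumption, with parameters $B\ge1$ and $R\ge\sqrt{\log D}$.

**Assumption 1 (regularity).** We have $\|W^\ell\|\le B$ for all $\ell\le L$. With probability at least $e^{-R^2}$, an input $x\sim p$ is *regular*: $|z_i(x)|\le R$ for every neuron $i$, and at least $k_\ell/B$ neurons are active in each hidden layer $\ell$.

This assumption concerns the true network $\theta^*$. The proof passes through a geometric condition.

**Definition (coverage).** For a set $S$ of $t$ neurons, let $J_S(\delta)$ be the set of inputs at which $|z_i(x)|\le\delta$ for all $i\in S$, and each hidden layer has at least $t$ active neurons outside $S$. The network is *$\gamma$-covered at scale $\delta$* if $p(J_S(\delta))\ge\gamma\delta^t$ for every such $S$.

Roughly, every $t$ pre-activations should have joint density at least $\gamma$ near zero.

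### 3.2 Robust Generalization

Our first result says that coverage allows self-correction. Running time counts real arithmetic operations.

**Theorem 1.** *There are constants $C_1,C$ depending only on $L$ with the following property. Let $0<\gamma\le1$, $0<\delta\le(\gamma/D)^{C_1}$ and $Q=\delta^{-C}$. Outside a set of perturbations of probability at most $1/D$, the entries of $\theta^*$ are at most $2D$ in absolute value and the following holds.*

*Suppose the network is $\gamma$-covered at scale $\delta$. Let $F$ be any function with $\mathcal L_p(F)\le\epsilon^2$, where $0\le\epsilon\le1/Q$. Algorithm 1 uses at most $Q$ fresh inputs from $p$, evaluations of $F$, and operations. With probability at least $1-1/D$, it returns $\hat f$ such that*
$$|\hat f(x)-f(x)|\le Q\epsilon\,(1+\|x\|)\qquad(\forall x\in\mathbb R^d).$$

We give the algorithm and proof in Section 4. The predictor $F$ may have any form and may depend arbitrarily on $\theta^*$. The output is a ReLU network with skip connections. Taking $F=f$ gives exact extraction from nonadaptive queries.

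Our second result says that regular networks are covered.

**Theorem 2.** *For all $L,B$ there is $C_2$, and for each $A\ge1$ there is then $C_3$, such that the following holds. Let $\tau,s\ge1/B$, $R\ge\sqrt{\log D}$ and $k_{\min}\ge C_3R^{24}$. Outside a set of perturbations of probability at most $1/D$, Assumption 1 implies that the network is $e^{-C_2R^2}$-covered at scale $e^{-AR^2}$.*

We give the proof in Section 5. The last ingredient is a standard on-distribution bound, proved in Appendix A.

**Lemma 3.** *Suppose the entries of $\theta^*$ are at most $2D$ in absolute value and $n\ge D$. Let $F$ minimize the empirical squared loss over networks with $L$ hidden layers of width $D$ and parameters in $[-2D,2D]$. With probability at least $1-1/D$, we have $\mathcal L_p(F)\le D^{C}(\log n)^3/n$, where $C$ depends only on $L$.*

We can now prove our main result.

**Theorem 4.** *For all $L,B$ there is $C$ such that the following holds. Let $\tau,s\ge1/B$, $R\ge\sqrt{\log D}$ and $k_{\min}\ge CR^{24}$. There is an estimator $\hat f$, depending only on the data and $L,B,R,D$, with this guarantee for every $\theta_0$ and $p_0$. Outside a set of perturbations of probability at most $2/D$, if Assumption 1 holds, then for every $n\ge e^{CR^2}$,*
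$$\mathbb P_Z\left[\forall x\in\mathbb R^d:\ |\hat f(x)-f(x)|\le e^{CR^2}\sqrt{\frac{(\log n)^3}{n}}\,(1+\|x\|)\right]\ge1-\frac2D .$$

*Proof.* Take $\gamma=e^{-C_2R^2}$ and $\delta=e^{-AR^2}$, with $A=C_1(C_2+1)$. Since $D\le e^{R^2}$, we have $\delta\le(\gamma/D)^{C_1}$. By Theorem 2, Theorem 1 applies with $Q=e^{O(R^2)}$.

Fit $F$ on half of the data. By Lemma 3, its root mean squared error is at most $1/Q$ when $C$ is large enough. Run Algorithm 1 on $F$, using the inputs from the other half. ∎

**Corollary 5.** *Suppose also that $R=O(\sqrt{\log D})$. On the event in Theorem 4, every test distribution $q$, including one chosen after seeing $\hat f$ and $\theta^*$, satisfies*
$$\mathcal L_q(\hat f)\le D^{O(1)}\,\frac{(\log n)^3}{n}\,\mathbb E_q(1+\|x\|)^2 .$$

The next result shows that the corollary applies to *every* choice of bounded base weight matrices of comparable widths, once the neurons are centered.

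**Proposition 6.** *Let $p=N(x_0,s^2I)$ with $\|x_0\|\le B_0\sqrt d$, let $\tau,s\ge1/B_0$, and let all hidden widths be within a factor $B_0$ of $d$. Take any base weight matrices of norm at most $B_0$. Choose the base biases successively so that each $z_i$ has mean zero over the input and perturbation. There are $B,C$ depending only on $L,B_0$ such that, if $d\ge C\log D$, Assumption 1 holds with $R=C\sqrt{\log D}$ with probability at least $1-1/D$.*

The proof is in Appendix A.

For Gaussian $p$, the parameter $R$ can also be expressed through neuron coverage, a notion used in testing networks [19]. Suppose the spectral norms are bounded, and each neuron is active and inactive with probability at least $\nu$ each. Gaussian concentration then gives $\max_i|z_i(x)|=O(\sqrt{\log(D/\nu)})$ with probability at least $1-1/D$. If half of the inputs satisfy the activity condition, and the width condition holds, the sample size in Theorem 4 is $(D/\nu)^{O(1)}$.

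## 4 Self-Correction

This section proves Theorem 1. Constants $C$ depend only on $L$. The symbol $K$ denotes a quantity $\delta^{-C}$ and may grow from line to line.

Write $[g]_y\in\mathbb R^{d+1}$ for the slope and intercept of a piecewise affine function $g$ near $y$. We call this its *piece* at $y$. Once the pattern of $y$ is fixed, the entries of $[f]_y$ and $[z_i]_y$ are polynomials in $\theta$ with integer coefficients and degree at most $L+1$. They are sums over paths of active neurons.

If the patterns of $y$ and $y'$ differ only at neuron $j$, then
$$[f]_{y'}-[f]_y=\pm\kappa_j[z_j]_y,\qquad [z_i]_{y'}-[z_i]_y=\pm\kappa_{ij}[z_j]_y. \tag{1}$$
Here $\kappa_j$ and $\kappa_{ij}$ sum the weight products along paths from $j$ to the output and to $i$, respectively, through active intermediate neurons. In particular, $\kappa_{ij}=0$ unless $i$ is in a later layer than $j$.

> **Algorithm 1.** Let $r_1=\delta^{1/2}$ and $r_2=\delta^{t+6}$.
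>
> 1. Draw $\lceil\delta^{-t-2}\rceil$ centers $x\sim p$. For each center, draw $\lceil\delta^{-t-8}\rceil$ pairs $y=x+r_1g$, $y'=y+r_2g'$, with independent standard Gaussians $g,g'$. Call these points *probes*.
> 2. Estimate $[f]_y$ at each probe by finite differences of $F$ (Section 4.1).
> 3. Build a graph of pieces and label its edges by layer (Section 4.2).
> 4. Recover the neurons layer by layer, and then the output, by least squares (Section 4.3).

### 4.1 Good Probes

The polynomials that we need depend on the patterns, which themselves depend on $\theta^*$. The following lemma handles this dependence.

**Lemma 7.** *Let $M\ge D$, and fix at most $M$ points of norm at most $M$. To each possible tuple of their patterns, assign at most $M$ nonzero integer polynomials in $\theta$ of degree at most $m$. With probability at least $1-1/M$, all pre-activations at these points, and all polynomials assigned to the realized patterns, have absolute value at least $M^{-C(L,m)}$ at $\theta^*$. The same holds if patterns are computed with a fixed set of neurons deleted.*

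Our *test polynomials* are the following, with the patterns of the probes held fixed:

- the entries and $2\times2$ minors of the weight matrices;
- the entries of $[f]_y$, $[z_i]_y$ and $[f]_y-[f]_{y'}$, for all probes $y,y'$;
- the $2\times2$ minors of any two such differences.

Call the probes *good* if the following hold, for a threshold $\omega=\delta^{C}$.

- **(G1)** All parameters are at most $2D$ in absolute value. Every probe $y$ has norm at most $1/\delta$, lies within $2\delta^{1/4}$ of its center, and satisfies $|z_i(y)|\ge\omega$ for all $i$.
- **(G2)** The two patterns in each pair differ in at most one neuron.
- **(G3)** Every test polynomial is identically zero or has absolute value at least $\omega$ at $\theta^*$.
- **(G4)** For every set $S$ of $t$ neurons there is a pattern, with at least $t$ active neurons outside $S$ in each layer, with the following property. Every edge of the $t$-cube obtained by varying this pattern on $S$ is realized by a pair.

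**Lemma 8.** *For suitable $C_1$ and $\omega$, the probability over $\theta^*$ and the probes that the network is covered but the probes are not good is at most $D^{-3}$.*

We prove both lemmas in Appendix B. By Markov's inequality, we may discard a set of $\theta^*$ of probability at most $1/D$, including those with an entry exceeding $2D$, so that each remaining covered network has good probes with probability at least $1-1/(2D)$. Fix such a network.

We evaluate $F$ at $y$ and at $y+\delta\omega e_a$, $a\le d$, for each probe $y$. The pre-activations are $D^C$-Lipschitz, so these points share a pattern by (G1).

Each evaluation point has the form $x+v$, where $x\sim p$ and $v$ is independent of $x$. On (G1) we have $\|v\|\le s$. For a fixed such $v$, the likelihood ratio of $N(x_0+v,s^2I)$ to $N(x_0,s^2I)$ has second moment at most $e$. Cauchy–Schwarz therefore gives
$$\mathbb E_p|F(x+v)-f(x+v)|\le2\epsilon .$$
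By Markov's inequality, outside a further event of probability $1/(2D)$, all evaluation errors are at most $K\epsilon$. We then know every piece $[f]_y$ to within $K\epsilon$.

The rest of the argument is deterministic. We take $Q$ large enough that all errors $K\epsilon$ are much smaller than the thresholds used below.

### 4.2 Finding the Layers

Call a pattern *live* if every hidden layer has an active neuron. At a pattern that is not live, $f$ has slope zero. At a live pattern, the first coordinate of the slope is a nonzero polynomial. This polynomial determines the pattern, since every active neuron lies on an active path.

By (G3), thresholding at $\omega/2$ therefore tells us which probes are live, and which live probes share a pattern. Form a graph with one vertex for each observed live pattern. Add an edge for each pair of probes with distinct live patterns.

By (G2), this is a subgraph of the Boolean cube, and each edge flips one neuron. The *vector* of an edge is the difference of its two pieces of $f$. By (1), an edge flipping $i$ has as its vector a nonzero multiple of $[z_i]_y$, where $y$ is either of its probes.

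In any 4-cycle, opposite edges flip the same neuron. Partition the edges into *classes* using the equivalence relation generated by being opposite in a 4-cycle. Each class belongs to one neuron, although one neuron may have many classes.

Suppose the estimated vectors of two opposite edges have a $2\times2$ minor exceeding $\omega/2$ in absolute value. We then say that these edges, and their class, *bend at* the class of the other two edges. By (1), the bending neuron lies in a strictly later layer than the other neuron.

Label a class $\ell$ if it occupies position $\ell$ in a sequence of $L$ classes, each bending at the preceding one. There are only $L$ hidden layers, so **every label is correct**.

We also need enough edges to receive labels. Consider a cube from (G4) whose set $S$ meets every layer. All its edges in a given direction lie in one class. Take a square with directions $i,j$, where $i$ is in a later layer than $j$. By (1), the exterior product of its two $i$-edge vectors is
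$$\pm\kappa_i\kappa_i'\kappa_{ij}\,[z_i]_y\wedge[z_j]_y,$$
where $\kappa_i,\kappa_i'$ correspond to the two edges.

Each scalar factor is a nonzero polynomial, because every layer has active neurons outside $S$. The last factor is also nonzero. To see this, choose weights that carry $x_1$ and $x_2$ along disjoint paths of those active neurons, let $i$ read $x_1$, and let $j$ read $x_2$. By (G3), the bend is detected. Hence **every edge of this cube is labeled**.

### 4.3 Recovering the Function

Repeatedly substituting $\sigma(z)=(z+|z|)/2$ expresses each $z_i$, and $f$, as an affine function of $x$ plus a linear combination of the $|z_j|$ from earlier layers. If $j$ is in the layer immediately before $i$, its coefficient is $W_{ij}/2$. It thus suffices to recover each neuron up to a nonzero scalar of either sign.

We recover multiples $\bar z_i=\lambda_i z_i$ with $1/K\le|\lambda_i|\le K$, written as
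$$\bar z_i(x)=c^\top x+c_0+\sum_{j\text{ in earlier layers}}u_j|\bar z_j(x)|. \tag{2}$$
We show by induction on the layer that all coefficients in (2) can be estimated to within $K\epsilon$.

The true coefficients are bounded by $K$. So the induction hypothesis implies that the estimated neurons have error at most $K\epsilon(1+\|x\|)$ everywhere. By (G1), their signs at the probes are correct, and we know $[\,|\bar z_j|\,]_y$ to within $K\epsilon$. In particular, we can recognize all edges that flip a neuron already recovered.

**The first layer.** Divide the vector of each edge labeled $1$ by its first coordinate, which has absolute value at least $\omega$. This estimates $\bar z_i=z_i/W_{i1}$. The second coordinates $W_{i2}/W_{i1}$ of distinct neurons differ by at least $1/K$, by (G3). Grouping by this coordinate gives exactly one group per neuron. Keep one estimate from each group.

**Calibration.** Now let $\ell\ge2$, and fix distinct neurons $j_1,j_2$ in layer $\ell-1$. For each neuron $i$ in layer $\ell$, define $\lambda_i$ by requiring $u_{j_1}=1$. Then $\lambda_i=2|\lambda_{j_1}|/W_{ij_1}$, which satisfies the required bounds.

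Consider a 4-cycle in which two edges labeled $\ell$ bend and the other two flip $j_1$. Let $V,V'$ be the vectors of the bending edges, and let $y,y'$ be probes belonging to them. Flipping $j_1$ changes no other term of (2), so
$$[\bar z_i]_{y'}-[\bar z_i]_y=[\,|\bar z_{j_1}|\,]_{y'}-[\,|\bar z_{j_1}|\,]_y .$$
The right side is known. The left side equals $\mu'V'-\mu V$ for two unknown scalars. Since the bend was detected, this system has least singular value at least $1/K$. Solving it by least squares gives $[\bar z_i]_y$ and $[\bar z_i]_{y'}$ to within $K\epsilon$. Call the two edges *calibrated*.

**Matching edges to neurons.** Suppose two calibrated edges are opposite in a 4-cycle whose other edges flip $j_2$. Their calibrated vectors differ by $u_{j_2}$ times the known difference of the pieces of $|\bar z_{j_2}|$. That difference has norm at least $1/K$. We can therefore attach to both edges an estimate, accurate to $K\epsilon$, of
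$$u_{j_2}=\frac{|\lambda_{j_1}|}{|\lambda_{j_2}|}\cdot\frac{W_{ij_2}}{W_{ij_1}} .$$
By (G3), these values are $1/K$-separated as $i$ varies. Grouping by them sorts these edges by neuron, even when the edges come from unrelated parts of the input space.

For each $i$ and each neuron $j$ in an earlier layer, some set $S$ of size $L+2$ contains $i,j_1,j_2,j$ and meets every layer. All $i$-edges of its cube are calibrated and grouped. So the group of $i$ contains two probes whose patterns on layers below $\ell$ differ exactly at $j$.

**Regression.** For each group, fit (2) to its calibrated pieces by least squares. We claim that the exact design matrix has least singular value at least $1/K$.

Let $g$ have the form (2), and suppose its pieces at the probes of the group have norm at most $\eta$. At two probes that differ only at $j$ below layer $\ell$,
$$[g]_{y'}-[g]_y=\pm2u_j[\bar z_j]_y+\sum_{j'\text{ in layers after }j}u_{j'}\big([\,|\bar z_{j'}|\,]_{y'}-[\,|\bar z_{j'}|\,]_y\big).$$
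We have $\|[\bar z_j]_y\|\ge1/K$ by (G3). Downward induction over the at most $L$ layers gives $|u_j|\le K\eta$ for all $j$. Any one piece then gives $\|(c,c_0)\|\le K\eta$, proving the claim.

The exact system is consistent, and we know its matrix and right side to within $K\epsilon$. Its least-squares solution thus has error at most $K\epsilon$. This completes the induction.

Finally, fit $f$ in the form (2), using all neurons and the pieces at all live probes. Every neuron is flipped by some edge, so the same conditioning argument applies. The resulting function has error at most $K\epsilon(1+\|x\|)$ for all $x$. Every step takes time polynomial in the number of probes and $D$. ∎

## 5 Coverage of Regular Networks

This section proves Theorem 2. The idea is that, as a function of $x$, the perturbation of one neuron behaves like a Gaussian variable independent of the rest of the network. It cancels a pre-activation of size $R$ on an $e^{-O(R^2)}$ fraction of inputs. We need this to hold for a *fixed* perturbation, on very short intervals, and after conditioning on other neurons.

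**Lemma 9.** *Let $\nu$ be a probability measure. Let $m(x)$ be scalars with $|m(x)|\le R$, where $R\ge1$, and let $u(x)$ be unit vectors with*
$$(\nu\otimes\nu)\{|u(x)^\top u(x')|>\rho\}\le\beta .$$
*Let $0<\delta\le1$, $q_0=\delta e^{-2R^2}/2$, and let $P\ge2$ be even. For a standard Gaussian vector $g$,*
$$\mathbb P_g\Big[\nu\{|m(x)+g^\top u(x)|\le\delta\}<q_0/2\Big]\le2(128\rho P^2R^2)^{P/2}+P^2\beta(2/q_0)^P .$$

The proof is in Appendix C.

Below, $c,C>0$ depend only on $L,B$. We write $k=k_{\min}$ and $\delta=e^{-AR^2}$. We repeatedly use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2e^{-a^2/2}$.

Fix $x_0$ and $S$, and let $P_0=N(x_0,s^2I)$. Call $x_0$ *useful* if $\|W^\ell\|\le B$ for all $\ell\le L$ and regular inputs have $P_0$-measure at least $e^{-R^2}/2$. We will show
$$\mathbb P_{\theta^*}\big[x_0\text{ is useful and }P_0(J_S(\delta))<e^{-CR^2}\delta^t\big]\le\tfrac14e^{-R^2}D^{-t-1}. \tag{3}$$

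This suffices. Under Assumption 1, useful points have $p_0$-measure at least $e^{-R^2}/2$. Sum (3) over $S$, integrate over $x_0$, and apply Markov's inequality. With probability at least $1-1/D$, the useful points that fail for some $S$ have measure at most $e^{-R^2}/4$. Integrating over the other useful points proves the theorem.

**Step 1: the features vary.** Draw $x,x'\sim P_0$ independently, and put $\Delta_\ell=\|h^\ell(x)-h^\ell(x')\|/\sqrt{k_\ell}$. We have $\Delta_0\ge s$ except with probability $e^{-ck}$.

Let $a=\tau/(8B)$. Given the inputs and earlier layers, the neurons in layer $\ell$ are independent. Each of the events
$$|z_i(x)|<a,\qquad |z_i(x)-z_i(x')|<a\Delta_{\ell-1}$$
has probability at most $1/(8B)$. By Hoeffding's inequality, each occurs for at most $k_\ell/(4B)$ neurons, except with probability $e^{-ck}$.

If $x$ is regular, at least $k_\ell/(2B)$ active neurons avoid both events. For each of these, $|\sigma(z_i(x))-\sigma(z_i(x'))|\ge a\min(1,\Delta_{\ell-1})$. By induction, $\Delta_\ell\ge c$ for all $\ell$.

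Now apply Markov's inequality over $\theta^*$. Outside an event of probability $e^{-ck}$, if $x_0$ is useful, there is a set of pairs of measure at least $e^{-2R^2}/8$ on which both inputs are regular and all $\Delta_\ell\ge c$.

**Step 2: deleting $S$.** Let $\tilde h^\ell$ and $\tilde z_i$ be computed with the outputs of the neurons in $S$ set to zero. We still define $\tilde z_i$ for $i\in S$, using its incoming weights. For useful $x_0$, these functions are $C$-Lipschitz. At regular inputs they differ from $h^\ell$ and $z_i$ by at most $CR$ in norm. Step 1 and concentration give
$$\mathbb E\|\tilde h^\ell(x)-\tilde h^\ell(x')\|\ge c\sqrt{k_\ell}\quad(0\le\ell\le L),\qquad |\mathbb E\tilde z_i(x)|\le CR\quad(\text{all }i), \tag{4}$$
where the expectations are over $P_0$.

Consider $i\in S$ in layer $\ell+1$. Write its weight perturbation as $\tau g_i/\sqrt{k_\ell}$. Let $\Pi_i$ project orthogonally to $\mathbb E\tilde h^\ell$, taking the identity if this mean is zero. Then
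$$\tilde z_i(x)=m_i(x)+\tau(\Pi_ig_i)^\top u_i(x),\qquad m_i=v_i^\top\tilde h^\ell+b_i,\qquad u_i=\Pi_i\tilde h^\ell/\sqrt{k_\ell},$$
where $v_i$ is the weight vector of $i$ minus $\tau\Pi_ig_i/\sqrt{k_\ell}$.

Condition on all randomness of $\theta^*$ except the vectors $\Pi_ig_i$, $i\in S$. The features $\tilde h^\ell$ do not involve incoming weights of $S$. So these vectors remain independent standard Gaussians on their subspaces. The functions $m_i,u_i$ and all quantities in (4) are now fixed, because $\mathbb Eu_i=0$.

We may assume that (4) holds, that $\|v_i\|\le B+2$, and that the hidden weight matrices with the rows in $S$ removed have norm at most $B$. These conditions are determined by the conditioning. They hold whenever $x_0$ is useful, except on an event of probability $e^{-ck}$.

Each coordinate of $\tilde h^\ell$ has variance at most $C$. By (4), both $\mathbb E\|\tilde h^\ell\|$ and $\mathbb E\|\tilde h^\ell-\mathbb E\tilde h^\ell\|$ are at least $c\sqrt{k_\ell}$. Concentration and $R^2\ge\log D$ now give a fixed set $X_0$, with $P_0(X_0)\ge1/2$, on which
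$$|m_i|\le CR,\quad c\le\|u_i\|\le C\quad(i\in S),\qquad |\tilde z_j|\le CR\quad(j\notin S),\qquad \|\tilde h^\ell\|\ge c\sqrt{k_\ell}.$$
By the last two bounds, on $X_0$ each layer has at least $ck/R^2\ge t$ neurons outside $S$ with $\tilde z_j\ge c$.

For fixed $x'\in X_0$, the function $x\mapsto u_i(x)^\top u_i(x')$ has mean zero and Lipschitz constant at most $C/\sqrt k$. Hence
$$(P_0\otimes P_0)\{x,x'\in X_0,\ |u_i(x)^\top u_i(x')|>k^{-1/4}\}\le2e^{-c\sqrt k}. \tag{5}$$

**Step 3: intersecting the boundaries.** Write $S=\{i_1,\dots,i_t\}$. For a small constant $c_0$, define
$$X_a=X_{a-1}\cap\{|\tilde z_{i_a}|\le c_0\delta\}.$$
The set $X_{a-1}$ does not depend on $\Pi_{i_a}g_{i_a}$. We apply Lemma 9 to $P_0$ conditioned on $X_{a-1}$, with
$$m=\frac{m_{i_a}}{\tau\|u_{i_a}\|},\qquad u=\frac{u_{i_a}}{\|u_{i_a}\|},$$
and with $CR$ and $c\delta$ in place of $R$ and $\delta$. By (5), we may take $\rho=Ck^{-1/4}$ and $\beta=2e^{-c\sqrt k}/P_0(X_{a-1})^2$. The conclusion is
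$$P_0(X_a)\ge\delta e^{-CR^2}P_0(X_{a-1}),$$
where $C$ does not depend on $A$.

To bound the failure probability, choose $P$ to be a sufficiently large constant multiple of $R^2$, rounded up to an even integer. If the earlier applications succeeded, the bound in Lemma 9 is at most
$$2(Ck^{-1/4}R^6)^{P/2}+\exp(-c\sqrt k+CAR^4).$$
For $k\ge C_3R^{24}$, this is at most $e^{-P}$. The total failure probability is therefore within the bound in (3). Otherwise, $P_0(X_t)\ge e^{-CR^2}\delta^t$.

**Step 4: restoring $S$.** For useful $x_0$ and $x\in X_t$,
$$\|h^\ell-\tilde h^\ell\|\le B\|h^{\ell-1}-\tilde h^{\ell-1}\|+\sqrt t\,c_0\delta .$$
Thus every pre-activation changes by at most $Cc_0\delta$ when $S$ is restored. For small $c_0$, we have $|z_i(x)|\le\delta$ on $S$, and the neurons with $\tilde z_j\ge c$ remain active. Hence $X_t\subseteq J_S(\delta)$, which proves (3). ∎

## 6 Lower Bounds

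Both examples use $p=N(0,I_d)$, noiseless labels and large $d$. The first shows that the order of the exponent in Theorem 4 is optimal.

**Proposition 10.** *Let $L=1$, $k_1=d$, $\tau=s=1$ and $C\sqrt{\log d}\le R\le\sqrt d$. There are two base networks whose perturbations satisfy Assumption 1 with $B=3$ with probability $1-o(1)$, and for which the following holds. Every estimator using $n\le e^{cR^2}$ examples has, for one of the two bases,*
$$\sup_{\|x\|\le\sqrt d}|\hat f(x)-f(x)|\ge0.3\sqrt d$$
*with probability at least $1/3$. Here $c,C$ are absolute constants.*

*Proof.* Set all base parameters to zero, except that neuron 1 has bias $-R/2$ and output weight $\pm1$. Regularity follows from Gaussian tail bounds and the bound $\|W^1\|\le3$, which holds with probability $1-o(1)$.

Use the same perturbation and inputs for both signs. With probability $1-o(1)$, the weight vector $w$ of neuron 1 has norm in $[0.9,1.1]$, and its bias lies in $[-0.6R,-0.4R]$. For small $c$, it then fires on none of the examples with probability $1-o(1)$, so the two datasets coincide. At $x=\sqrt d\,w/\|w\|$, the two functions differ by at least $0.6\sqrt d$. ∎

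The second shows that the perturbation of the parameters cannot be omitted.

**Proposition 11.** *There are two networks with two hidden layers of width $d$ that satisfy Assumption 1 with $B=O(1)$ and $R=O(\sqrt{\log d})$. In both, every neuron is active and inactive with constant probability. They differ by $\Omega(d^{1/4})$ at a point of norm at most $\sqrt d$, but distinguishing them with constant advantage requires $e^{\Omega(\sqrt d)}$ examples.*

*Proof.* In the first layer take
$$h_1=\sigma(x_1+d^{-1/4}x_2-1),\qquad h_2=\sigma(-x_1),\qquad h_j=\sigma(x_j)\quad(j\ge3).$$
For $w\in\{0,1\}$, let the second layer consist of $\sigma(h_2-1-wh_1)$ and $\sigma(h_j-1)$ for $j\ge2$. The output is the first of these neurons. The regularity and activation claims follow directly from Gaussian tail bounds.

The two functions can differ only if $h_2>1$ and $h_1>0$. This forces $x_2>2d^{1/4}$, which has probability at most $e^{-2\sqrt d}$. At $x=(-d^{1/4}/4,\sqrt d/2,0,\dots,0)$, they differ by $d^{1/4}/4-1$. ∎

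## 7 Conclusion

For regular smoothed ReLU networks of any fixed depth, sufficient accuracy on the training distribution determines the function everywhere, and an explicit algorithm recovers it. The initial predictor may be over-parameterized or badly wrong off the training distribution, since the correction only evaluates it near training inputs.

Our exponents depend on the depth and on $B$, and we have not optimized them. It remains open whether pairwise coverage suffices in Theorem 1, and whether ordinary regularized training achieves the same guarantee without a correction step.

## A Proofs for Section 3

### A.1 Proof of Lemma 3

The class contains $f$. At an input $x$, its functions are bounded by $D^C(1+\|x\|)$, and are Lipschitz in their parameters with the same constant.

With probability at least $1-1/(2D)$, all training inputs lie in the ball of radius $3D\log n$. The complement of this ball contributes at most $D^C/n$ to $\mathcal L_p$, uniformly over the class. We may therefore condition $p$ on the ball.

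For $g$ in the class, the excess loss $X_g=(g-f)^2-2\xi(g-f)$ satisfies
$$\mathbb EX_g=\mathbb E(g-f)^2,\qquad |X_g|\le V,\qquad \mathbb EX_g^2\le V\,\mathbb EX_g,$$
where $V=D^C(\log n)^2$. A parameter grid gives a uniform $1/n$-net of logarithmic size at most $D^C\log n$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2D)$, every $g$ satisfies
$$\mathbb EX_g\le2\,\hat{\mathbb E}X_g+D^C(\log n)^3/n .$$
The empirical minimizer has $\hat{\mathbb E}X_F\le0$. ∎

### A.2 Proof of Proposition 6

Here constants depend on $L,B_0$. Write the perturbations as $\tau G^\ell/\sqrt{k_{\ell-1}}$ and $\tau g^\ell$, and set
$$Y=1+d^{-1/2}\Big(\|x\|+\sum_{\ell\le L}(\|G^\ell\|+\|g^\ell\|)\Big).$$
Gaussian norm bounds give $\mathbb P[Y>C+a]\le e^{-cda^2}$ for $a\ge0$. By induction on $\ell$, the base bias vectors have norm at most $C\sqrt d$, and $\|z^\ell\|\le CY^C\sqrt d$.

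By the chain rule, the gradient of $z_i$ with respect to all the underlying standard Gaussian variables has norm at most $CY^C$. We use the Gaussian inequality
$$\|U-\mathbb EU\|_{L^r}\le C\sqrt r\,\big\|\|\nabla U\|\big\|_{L^r}\qquad(r\ge2)$$
from [20], with $r=\log D$. Since $\mathbb Ez_i=0$, it gives $\mathbb P[|z_i|>C\sqrt{\log D}]\le D^{-4}$.

Except with probability $e^{-cd}$, we also have $\|W^\ell\|\le C$ and $\|z^\ell-\tau g^\ell\|\le C\sqrt d$. Half of the coordinates of the latter vector are then bounded by a constant. The independent bias noise $\tau g^\ell$ activates each corresponding neuron with probability at least $c$. By Hoeffding's inequality, a constant fraction of the layer is active, except with probability $e^{-cd}$.

So the norm bounds hold and $x$ is regular with joint probability at least $1-D^{-2}$. By Markov's inequality, with probability at least $1-1/D$ over $\theta^*$, the norm bounds hold and at least half of the inputs are regular. ∎

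## B Proofs for Section 4

### B.1 Proof of Lemma 7

Write the perturbation as $\sqrt{1-\rho^2}\,\zeta'+\rho\zeta$, where $\zeta,\zeta'$ are independent copies of it and $\rho\le1/2$. Let $\theta'=\theta_0+\sqrt{1-\rho^2}\,\zeta'$.

With probability at least $1-1/(2M)$, all entries of $\zeta,\zeta'$ are at most $M$ in absolute value, and all pre-activations under $\theta'$ at the given points are at least $M^{-6}$ in absolute value. The second claim follows from each neuron's bias noise and a union bound.

Passing from $\theta'$ to $\theta^*$ then changes these pre-activations by at most $\rho M^{C}$. Choose $\rho=M^{-C-7}$. The patterns under $\theta'$ and $\theta^*$ coincide, and the margins remain at least $M^{-7}$.

Condition on $\theta'$, and consider a polynomial $U$ assigned to its patterns. View $U(\theta'+\rho\zeta)$ as a polynomial in standard Gaussians. It has a top-degree coefficient of absolute value at least $(\rho\tau/\sqrt D)^m$. Its Hermite expansion shows that its $L^2$ norm is at least this large.

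The Carbery–Wright inequality [21] states that a nonzero polynomial $U$ of degree at most $m$ in standard Gaussians satisfies
$$\mathbb P\big[|U|\le a\|U\|_{L^2}\big]\le Cm\,a^{1/m}.$$
Take $a=(2CmM^2)^{-m}$ and apply a union bound. The proof is unchanged when neurons are deleted. ∎

### B.2 Proof of Lemma 8

All parameters are at most $2D$ in absolute value, except with probability $D^{-5}$. We intersect each bad event below with this event. Let $\Lambda=D^C$ be large enough to bound the Lipschitz constants that follow.

**Most points of $J_S(\delta)$ are nondegenerate.** Let $\tilde z_i$ denote the pre-activations with the outputs of $S$ set to zero. Let $G(x)$ be the $t\times d$ matrix with rows $\nabla\tilde z_i(x)$, $i\in S$.

Suppose every layer of the deleted network has at least $t$ active neurons. Then the determinant of the first $t$ columns of $G(x)$ is a nonzero polynomial for that pattern. Indeed, one can route $x_1,\dots,x_t$ along disjoint active paths and let each neuron in $S$ read a different one.

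Call $x$ *nondegenerate* if $|\tilde z_j(x)|\ge\alpha$ for all $j\notin S$, and this determinant has absolute value at least $\alpha$ whenever the activity condition holds. By Lemma 7, for $M\ge D^2$ and $\alpha=M^{-C}$, an input $x\sim p$ is degenerate with joint probability at most $2/M$.

Degeneracy does not depend on the biases of $S$. Moreover, $x\in J_S(\delta)$ implies $|z_i(x)-\tilde z_i(x)|\le\Lambda\delta$ for all $i$, and hence $|\tilde z_i(x)|\le2\Lambda\delta$ on $S$. Integrating over the biases of $S$ first gives
$$\mathbb P[x\in J_S(\delta)\text{ and }x\text{ is degenerate}]\le(2\Lambda\delta/\tau)^t\cdot2/M .$$

Take $M=4D^{t+4}(2\Lambda D)^t/\gamma$. By Markov's inequality and a union bound, except with probability $D^{-4}$, the degenerate part of every $J_S(\delta)$ has measure at most $\gamma\delta^t/2$.

For a covered network, the nondegenerate part thus has measure at least $\delta^{t+1}$. It contains a center, except with probability $e^{-1/\delta}$. Fix such a center $x$.

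**The local geometry.** Put $\kappa=\delta^{1/(8t)}$. The least singular value of $G(x)$ is at least $\alpha/\Lambda^{t-1}$. Choose $C_1$ so large that this number and $1/\Lambda$ are both at least $10\kappa$.

Within distance $2\delta^{1/4}$ of $x$, every neuron outside $S$ keeps the state that it has at $x$ in the deleted network. In this ball,
$$z_i(y)=a_i(y)+\sum_{j\in S\text{ in earlier layers}}c_{ij}\,\sigma(z_j(y))\qquad(i\in S),$$
where $a(y)$ is affine with linear part $G(x)$, and the $c_{ij}$ are fixed sums over paths.

Thus $a(y)=\Psi(z_S(y))$, where $\Psi(z)_i=z_i-\sum_jc_{ij}\sigma(z_j)$. The map $\Psi$ is a triangular, volume-preserving bijection of $\mathbb R^t$. It fixes zero and is $\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_2$. In particular, $\|a(x)\|\le\Lambda\delta\le\kappa r_1$.

For a random pair, $a(y)$ and $a(y')-a(y)$ are independent Gaussians. The first has density at least $(\kappa/r_1)^t$ on the ball of radius $\kappa r_1$ about zero. The second has density at least $(\kappa/r_2)^t$ on the ball of radius $\kappa r_2$.

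**Every cube edge is sampled.** Fix an edge in direction $i$, and put $\rho_1=\kappa^2r_1$ and $\rho_2=\kappa^2r_2$. Consider the pairs $(z,z')$ such that:

- $z_i\in(-\rho_2,0)$ and $z_i'\in(0,\rho_2)$;
- for $j\ne i$, the coordinate $z_j$ has the sign prescribed by the edge, $|z_j|\in(\rho_1,2\rho_1)$, and $z_j'-z_j\in(0,\rho_2)$.

These pairs realize the edge and have volume $\rho_1^{t-1}\rho_2^{t+1}$. The volume-preserving map $(z,z')\mapsto(\Psi(z),\Psi(z')-\Psi(z))$ takes them into the two balls above. Their probability is therefore at least $\kappa^{6t}r_2/r_1=\delta^{1/4}r_2$.

The probability that $\|g\|$ or $\|g'\|$ exceeds $\delta^{-1/4}$ is at most $2\exp(-\delta^{-1/2}/8)$. Subtracting it, each pair realizes the edge with probability at least $\delta r_2$. So all pairs at this center miss the edge with probability at most $e^{-1/\delta}$. A union bound over sets $S$ and edges proves (G4).

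**The remaining conditions.** Gaussian tail bounds give $\|g\|,\|g'\|\le\delta^{-1/4}$ for all pairs, and the norm bounds in (G1), except with probability $\delta$.

If two neurons change state within one pair, both have pre-activation at most $\Lambda r_2\delta^{-1/4}$ in absolute value at $y$. The probes are independent of $\theta^*$. Integrating over the two biases, later layer first, bounds the probability of this event for a given pair by
$$D^2(\Lambda r_2\delta^{-1/4}/\tau)^2\le r_2^2/\delta=\delta^{2t+11}.$$
There are at most $4\delta^{-2t-10}$ pairs, so (G2) fails with probability at most $4\delta$.

Finally, apply Lemma 7 to all probes and test polynomials, with $M=\delta^{-C}$. This gives (G3) and the margins in (G1), for a threshold $\omega$ that is a fixed power of $\delta$. For large $C_1$, the failure probabilities sum to at most $D^{-3}$. ∎

## C Proof of Lemma 9

Let $I_x=[-m(x)-\delta,-m(x)+\delta]\subseteq[-2R,2R]$. Its standard Gaussian measure $q(x)$ is at least $q_0$. Define
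$$X=\int\left(\frac{\mathbf 1\{g^\top u(x)\in I_x\}}{q(x)}-1\right)d\nu(x).$$
The event in the lemma implies $X<-1/2$, so it suffices to bound $2^P\,\mathbb EX^P$.

Expand $\mathbb EX^P$ as an integral over $x_1,\dots,x_P$. Tuples with $|u(x_a)^\top u(x_b)|>\rho$ for some $a\ne b$ contribute at most $P^2\beta q_0^{-P}$.

For any other tuple, the variables $g^\top u(x_a)$ have covariance $I+E$, where $E$ has zero diagonal and entries bounded by $\rho$. Put $\rho_0=1/(8P^2R^2)$. We may assume $\rho<\rho_0$, since the lemma is otherwise trivial. Let $Y_a$ be independent standard Gaussians conditioned to lie in $I_{x_a}$. The integrand is
$$\Phi(E)=\sum_{T\subseteq[P]}(-1)^{P-|T|}\det(I+E_T)^{-1/2}\;\mathbb E\exp\Big(-\tfrac12Y_T^\top\big((I+E_T)^{-1}-I\big)Y_T\Big),$$
where $E_T$ is the principal submatrix indexed by $T$.

This formula is holomorphic in the complex off-diagonal entries $E_{ab}=E_{ba}$ on the polydisc $|E_{ab}|\le\rho_0$. There we have $\|E_T\|\le1/(8PR^2)$ and $\|Y_T\|^2\le4PR^2$. So the determinant factor has modulus at most $1.1$, and the exponent has modulus at most $1/2$. Hence $|\Phi|\le2^{P+1}$.

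If row and column $a$ of $E$ vanish, the terms for $T$ and $T\cup\{a\}$ cancel for each $T\not\ni a$, so $\Phi(E)=0$. Every monomial in the Taylor series of $\Phi$ must therefore involve all $P$ indices, and so has degree at least $P/2$. The Schwarz lemma, applied to $w\mapsto\Phi(wE)$ on $|w|\le\rho_0/\rho$, gives
$$|\Phi(E)|\le2^{P+1}(\rho/\rho_0)^{P/2}.$$
Combining the two contributions,
$$2^P\,\mathbb EX^P\le2(128\rho P^2R^2)^{P/2}+P^2\beta(2/q_0)^P .$$
Markov's inequality completes the proof. ∎
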